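# A SHORT PROOF THAT DISCRETIZED GEOMETRIC CONCEPTS ARE EXACTLY LEARNABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty, Goldberg, Goldman, and Mathias proved that, for constant $d$, a subset of $\{1,\ldots,n\}^d$ bounded by hyperplanes of known slopes can be identified in polynomial time from equivalence queries alone, even if polynomially many counterexamples are lies. We give a simpler proof. The hypothesis is the union of a list of sets. A positive counterexample adds to the list all cells of a partition determined by that point, and a negative counterexample deletes the sets containing it. The analysis consists of one observation about binary prefixes and a count of cells. The same algorithm and the same argument handle lies.

**Key words.** exact learning, equivalence queries, geometric concepts, lies

**AMS subject classifications.** 68Q25, 68Q32

## 1. Introduction.

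Concepts bounded by hyperplanes on the grid $\mathcal N_n^d=\{1,\ldots,n\}^d$ are a basic example in the theory of learning with queries. The key result of Bshouty, Goldberg, Goldman, and Mathias [5, Theorem 3 and section 8] concerns a target bounded by $m$ hyperplanes whose slopes come from a known set $S$ of size $\|S\|$. It states that for constant $d$ the target is exactly learnable with $poly(l,m,\|S\|,\log n)$ time and equivalence queries, where $l$ is the number of lies told by the oracle. We give a new proof of this statement.

The idea is to compare integers by the first bit in which they differ. With this comparison, any set of hyperplanes partitions the grid into polynomially many cells. The hyperplanes of the target give a partition on whose cells the target is constant, but the learner does not know this partition. The hyperplanes through a point $u$, one of each slope, give a partition that the learner does know. We observe that *the unknown cell containing $u$ is a union of these known cells.*

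So when $u$ is a positive counterexample, the learner adds all the known cells to its hypothesis and lets negative counterexamples remove the wrong ones. The unknown cell of $u$ then stays covered until the oracle lies about one of its points. This bounds the number of additions, and hence the number of deletions.

Section 2 recalls the model, section 3 compares our argument with earlier ones, and section 4 fixes notation. The algorithm and its analysis are in section 5. Section 6 discusses the resulting bound.

## 2. Learning model.

We use Angluin's equivalence queries [1], with the conventions of [5]. The target is a function $g:\mathcal N_n^d\to\{0,1\}$, and a *hypothesis* $h$ is a polynomial-time program for such a function. The oracle answers the query $h$ either with "yes," which it may do only if $h=g$, or with a point $y$, called a *counterexample*.

The counterexample is *positive* if $h(y)=0$ and *negative* if $h(y)=1$. It is a *lie* if in fact $h(y)=g(y)$. An *$l$-liar* oracle tells at most $l$ lies, counted with repetition. The learner is given $S$, $n$, and $d$. Ours needs to know neither $m$ nor $l$.

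## 3. Previous work.

The algorithm of [5] maintains a growing arrangement of hyperplanes with labeled regions. When two oppositely labeled points fall in one region, it inserts a hyperplane of each slope through their midpoint. The analysis follows the nearest parallel hyperplane on each side of each target hyperplane, and shows that every such step halves one of the gaps. A second count bounds the counterexamples that cause no insertion. To tolerate lies, the algorithm is modified with extra slopes and extra hyperplanes that isolate the counterexamples. Our proof needs no maintained arrangement, no pairs of conflicting points, no halving argument, and no modification for lies.

For unions of boxes, other algorithms were given by Chen and Homer [7], using a priority argument, and by Maass and Warmuth [10], using virtual threshold gates. Ben-David, Bshouty, and Kushilevitz [2] removed the assumption that the slopes are known. They did so through a composition theorem, which turns a suitable learner for a base class into a learner for Boolean combinations of its members. Bshouty [4] gave a simpler composition theorem, and Bshouty and Mazzawi [6] gave a further one. These results are more general than ours. We use neither a base learner nor a composition theorem.

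Several of our ingredients are borrowed. Adding on positive examples and deleting on negative ones is the usual rule for learning a disjunction in Blum's infinite attribute model [3]. Splitting the integers into intervals by binary prefix is standard in range searching. Our partition of the target resembles that of Hayes and Larman [9], who split a polytope according to the binary magnitudes of its slacks in order to count the vertices of its integer hull. Passing a hyperplane of every slope through a point, and counting regions, both occur in [5]. What we add is Lemma 2, which shows that the rule for disjunctions is enough.

## 4. Preliminaries.

Logarithms are to base 2. Let $S\subset\mathbb Z^d\setminus\{0\}$ be a set of $s\ge1$ slopes, and let $\|S\|$ be the sum of $\log|c|$ over the nonzero entries $c$ of its vectors. Every slope outside $\{-1,0,1\}^d$ contributes at least 1 to this sum, so $s\le\|S\|+3^d$.

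We write $(a,b)$ for the hyperplane $a\cdot x=b$. The *complexity* $m=C_S(g)$ of a discretized geometric concept $g$ is the least size of a set $\mathcal H_g\subset S\times\mathbb R$ such that $g(x)$ is determined by the signs ($-$, $0$, or $+$) of $a\cdot x-b$ for $(a,b)\in\mathcal H_g$. Thus each face of the arrangement, of any dimension, carries one arbitrary label.[^1]

Let $B=n\max_{a\in S}\sum_i|a_i|$, so that $a\cdot x$ is an integer in $[-B,B]$ for all $a\in S$ and $x\in\mathcal N_n^d$. We may assume that every offset $b$ in $\mathcal H_g$ is also an integer in $[-B,B]$. Indeed, on the grid the sign of $a\cdot x-\lfloor b\rfloor$ determines the sign of $a\cdot x-b$, and a hyperplane with $|b|>B$ has constant sign and can be dropped. From now on all hyperplanes have slopes in $S$ and offsets of this kind.

The *code* of an integer $t\in[-B,B]$ is the binary expansion of $t+B$, most significant bit first, written with
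$$L=\lfloor\log 2B\rfloor+1\le\|S\|+\log(dn)+2$$
bits.

[^1]: The definition in [5] says that the hyperplanes contain the boundary of the concept. It must be understood with each lower-dimensional face labeled uniformly. Otherwise every subset of a hyperplane would have complexity at most 1, and no polynomial learner could exist for $d\ge2$.

## 5. Learning with known slopes in the presence of lies.

One construction serves both the algorithm and the analysis.

DEFINITION 1. *For integers $t,b\in[-B,B]$, let $\delta(t,b)$ be the first position at which their codes differ, with $\delta(b,b)=L+1$. For a set $\mathcal H$ of hyperplanes, let $\Pi(\mathcal H)$ be the partition of $\mathcal N_n^d$ into* cells *according to the value of the vector*
$$\big(\delta(a\cdot x,\,b)\big)_{(a,b)\in\mathcal H}.$$
*For $u\in\mathcal N_n^d$, let $\mathcal H_u=\{(a,\,a\cdot u)\mid a\in S\}$ be the set of $s$ hyperplanes through $u$.*

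For fixed $b$, prescribing $\delta(t,b)$ is the same as prescribing a prefix of the code of $t$. For the value $k\le L$, the prefix is the first $k$ bits of the code of $b$ with the last one flipped. For the value $L+1$, it is the whole code of $b$. For example, if $b$ has code $101$, the values $1,2,3,4$ correspond to the prefixes $0$, $11$, $100$, $101$.

**5.1. The algorithm.** The algorithm appears in Figure 1. Its hypothesis is the union of the sets in a list $\mathcal L$.

```
ADD-AND-DELETE(S)
  𝓛 ← the empty list
  While the query "union of 𝓛" returns a counterexample u
      If u is positive, append every cell of Π(𝓗_u) to 𝓛
      If u is negative, delete from 𝓛 every set that contains u
  Return the union of 𝓛
```

FIG. 1. *The learning algorithm, with or without lies.*

**5.2. Analysis.** We first count cells.

LEMMA 1. *The partition $\Pi(\mathcal H)$ has at most $(|\mathcal H|L+1)^d$ cells. For each $(a,b)\in\mathcal H$, the sign of $a\cdot x-b$ is constant on every cell.*

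*Proof.* The integers with a given prefix form an interval. So $\delta(\cdot,b)$ splits the integers of $[-B,B]$ into at most $L+1$ intervals, one of which is $\{b\}$. This proves the second claim.

These intervals are separated by at most $L$ half-integers $c$. Over all $(a,b)\in\mathcal H$ we obtain at most $|\mathcal H|L$ cuts $a\cdot x=c$, which miss the grid and separate any two points in different cells. Finally, $r$ hyperplanes cut $\mathbb R^d$ into at most $(r+1)^d$ regions, by the standard induction (cf. [8]). The cases $r=0$ and $d=0$ are trivial. The last hyperplane adds one region for each piece into which the others cut it, for a total of at most $r^d+r^{d-1}\le(r+1)^d$. ∎

The next lemma is the main point.

LEMMA 2. *If $C$ is a cell of $\Pi(\mathcal H)$ and $u\in C$, then $C$ is a union of cells of $\Pi(\mathcal H_u)$.*

*Proof.* The cell $C$ is defined by conditions of the form "the code of $a\cdot x$ begins with the string $w$," where $a\in S$. Since $u\in C$, the code of $a\cdot u$ begins with $w$. The condition is therefore equivalent to $\delta(a\cdot x,\,a\cdot u)>|w|$, which depends only on the cell of $\Pi(\mathcal H_u)$ containing $x$. ∎

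THEOREM 1. *Let $g$ be a discretized geometric concept with slopes from $S$, let $m=C_S(g)$, and put $M=(mL+1)^d$ and $K=(sL+1)^d$. Given an $l$-liar equivalence oracle,* ADD-AND-DELETE *exactly identifies $g$ after at most*
$$Q=(M+l)(K+1)$$
*counterexamples. For constant $d$, its time and number of queries are polynomial in $l$, $m$, $\|S\|$, and $\log n$.*

*Proof.* The algorithm stops only on "yes," so its output is correct.

Fix a cell $C$ of $\Pi(\mathcal H_g)$. By Lemma 1, $g$ is constant on $C$. We claim that the number of positive counterexamples in $C$ is at most one more than the number of lies in $C$.

If $g=0$ on $C$, every positive counterexample in $C$ is a lie. Suppose $g=1$ on $C$. By Lemma 2, after a positive counterexample in $C$ the list contains sets whose union is exactly $C$. While these sets remain, there can be no positive counterexample in $C$. Only a negative counterexample in $C$ can delete one of them, and such a counterexample is a lie. So a lie in $C$ occurs between any two positive counterexamples in $C$, which proves the claim.

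Summing over the at most $M$ cells gives at most $M+l$ positive counterexamples. Each appends at most $K$ sets. Each negative counterexample lies in the hypothesis, so it deletes at least one set. Hence there are at most $(M+l)K$ negative counterexamples, and at most $Q$ in all.

For the running time, the cells need never be constructed. The current hypothesis accepts $x$ if and only if there was a positive counterexample $u$ such that no later negative counterexample $z$ satisfies
$$\delta(a\cdot z,\,a\cdot u)=\delta(a\cdot x,\,a\cdot u)\quad\text{for all }a\in S.$$
The learner therefore stores only the sequence of counterexamples and submits this test as its hypothesis. Evaluating it takes $O(sQ^2)$ inner products and comparisons of $L$-bit integers. By the bounds on $s$ and $L$ in section 4, all these quantities are polynomial for constant $d$. ∎

## 6. Concluding remarks.

With $l=0$, Theorem 1 gives Theorem 3 of [5], and with general $l$ it gives the extension to lies. When $S$ is the standard basis, every cell is a box. So in constant dimension the algorithm learns unions of boxes from equivalence queries that are themselves unions of polynomially many boxes.

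The polynomial we obtain differs from the one in the original analysis. For constant $d$ and $m\ge1$, our query bound is $O\big(((mL)^d+l)(sL)^d\big)$. It is linear in $l$, whereas the bound in [5, section 8] has degree $d$ in $l$. On the other hand, it has degree $2d$ in $\log n$, whereas the counts in [5, sections 6–8] have degree $d$. We do not recover those sharper counts, and we have not treated the separate results of [5] that use membership queries. It would be interesting to know whether a rule as simple as that of Figure 1 can achieve degree $d$.

## REFERENCES

[1] D. Angluin, *Queries and concept learning*, Machine Learning, 2 (1988), pp. 319–342.

[2] S. Ben-David, N. H. Bshouty, and E. Kushilevitz, *A Composition Theorem for Learning Algorithms with Applications to Geometric Concept Classes*, Report TR96-059, Electronic Colloquium on Computational Complexity, 1996; also in Proc. 29th ACM Symposium on Theory of Computing, 1997.

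[3] A. Blum, *Learning Boolean functions in an infinite attribute space*, Machine Learning, 9 (1992), pp. 373–386.

[4] N. H. Bshouty, *A New Composition Theorem for Learning Algorithms*, Report TR98-013, Electronic Colloquium on Computational Complexity, 1998.

[5] N. H. Bshouty, P. W. Goldberg, S. A. Goldman, and H. D. Mathias, *Exact learning of discretized geometric concepts*, SIAM J. Comput., 28 (1998), pp. 674–699.

[6] N. H. Bshouty and H. Mazzawi, *Exact learning composed classes with a small number of mistakes*, in Proc. 19th Annual Conference on Learning Theory, 2006.

[7] Z. Chen and S. Homer, *The Bounded Injury Priority Method and the Learnability of Unions of Rectangles*, manuscript, 1994.

[8] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, Springer-Verlag, New York, 1987.

[9] A. C. Hayes and D. G. Larman, *The vertices of the knapsack polytope*, Discrete Appl. Math., 6 (1983), pp. 135–138.

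[10] W. Maass and M. Warmuth, *Efficient learning with virtual threshold gates*, in Proc. 12th International Conference on Machine Learning, 1995, pp. 378–386.
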